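# Matching the Oracle: Minimax Local Regret for Future Gradient Descent under Temporal Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Future Gradient Descent (FGD) trains a model on a forecast of the next loss, formed by mixing the last $b$ losses. Ye et al. (2022) bound its local regret by twice the worst-case forecast error of the best mixture. This error can be large even when training with that mixture works almost perfectly. Under the same assumptions, we give a randomized algorithm that competes with the local regret of the best mixture itself, with leading constant one. We determine the minimax excess regret up to universal constants. It is dimension-free, and at the usual training tolerance it is of order $w^{-2}\sqrt{\log b/T}$ for window $w$ and horizon $T$. A companion bound implies the guarantee of Ye et al. in expectation. We also prove that no deterministic algorithm, FGD included, has vanishing excess regret.

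## 1 Introduction

A model that is retrained periodically is always evaluated on data newer than its training set. Ye et al. (2022) address this mismatch by training with a *gradient generator*, which forecasts the gradient of the coming loss. Their main theorem compares FGD, which learns the generator online, with an oracle that knows the best fixed generator.

That comparison is indirect. The theorem matches an *upper bound* on the oracle's regret, which measures forecast error over the whole parameter space. The oracle, however, only deploys approximate stationary points of its forecast, so errors elsewhere cost it nothing. Better online regression methods can reduce the additive term in the theorem, but they leave this gap in place.

We compete with the oracle's regret directly. The difficulty is that this regret is neither convex nor continuous in the generator's coefficients. Our results are as follows.

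- We replace the forecast-error benchmark by the oracle's regret, which can be smaller by an arbitrary factor, and reduce the leading constant from two to one (Theorem 1).
- We prove a matching lower bound in the number of lags, window, tolerance and horizon (Theorem 2).
- Our algorithms are randomized, and their cost grows exponentially with a complexity parameter $D$. Both features are necessary (Theorem 2). At the usual tolerance, any fixed factor $1+\epsilon$ is attainable with polynomially many training runs.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $S_b$ for the probability simplex in $\mathbb R^b$. The constants $c,C,C_0>0$ and those hidden in $O(\cdot)$ are universal.

## 2 Problem and Background

**Online training under drift.** At round $t\in[T]$ the learner deploys $\theta_t\in\mathbb R^d$ and then observes a loss $r_t$. We call a loss sequence *admissible* if each $r_t$ is nonnegative and continuously differentiable, with $\|\nabla r_t\|\le M$. The sequence is fixed in advance and otherwise arbitrary. We set $r_s\equiv0$ for $s\le0$. For a window $w\ge1$, the local regret (Hazan et al., 2017) is
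$$
\mathfrak R_w(T)=\frac1T\sum_{t=1}^T\|\nabla u_{w,t}(\theta_t)\|^2,\qquad u_{w,t}=\frac1w\sum_{i=0}^{w-1}r_{t-i}.
$$

**Gradient generators.** For $b\ge2$ and $\phi\in S_b$, let
$$
m(\theta;\phi,t)=\sum_{i=1}^b\phi_i\nabla r_{t-i}(\theta),\qquad
\bar m(\theta;\phi,t)=\frac1w\Big(m(\theta;\phi,t)+\sum_{i=1}^{w-1}\nabla r_{t-i}(\theta)\Big).
$$
These satisfy
$$
\nabla u_{w,t}(\theta)-\bar m(\theta;\phi,t)=\tfrac1w\big(\nabla r_t(\theta)-m(\theta;\phi,t)\big).\tag{1}
$$
Meta Gradient Descent (MGD) keeps $\phi$ fixed. In each round it descends along $\bar m$ from an unspecified starting point until $\|\bar m\|<\delta$. FGD does the same, but updates $\phi$ by exponentiated gradient.

**The known guarantee.** Define the average forecast error
$$
Q(\phi)=\frac1T\sum_{t=1}^T\sup_\theta\|\nabla r_t(\theta)-m(\theta;\phi,t)\|^2,\qquad Q^*=\min_{\phi\in S_b}Q(\phi).
$$
Theorem 2 of Ye et al. (2022) shows that FGD satisfies
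$$
\mathfrak R_w(T)\le2\delta^2+\frac2{w^2}\Big(Q^*+O\big(M^2\sqrt{\log b/T}\big)\Big).\tag{2}
$$

## 3 Method

Running an experts algorithm on an $\ell_1$-net of $S_b$ would lose the logarithmic dependence on $b$. Sparse approximation of $\phi$ does not apply directly either, because the approximating generator itself selects the point where it must be accurate. We therefore use generators that move at random, and weight them by the loss of the models they produce.

**Solver and scales.** Fix $0<\delta\le M/w$ and put
$$
\alpha=\frac{w\delta}M,\qquad k=\lceil\alpha^{-2}\rceil,\qquad D=\mathsf D(k),\qquad
\mathsf D(x)=x\log\Big(1+\frac bx\Big)+b\log\Big(1+\frac xb\Big).
$$
Thus $D$ has order $k\log(1+b/k)$ when $k\le b$, and order $b\log(1+k/b)$ when $k\ge b$. In both cases $D\le4k\log b$.

As in (2), the inner training loop is a subroutine. Let $\mathrm{Solve}_t(\psi)$ return a point with $\|\bar m(\theta;\psi,t)\|<\delta/2$. It may be any measurable function of $\psi$ determined by the past losses. Such points exist: $\bar m=\nabla f$ for some $f\ge0$, and any minimizer of $f+\frac\delta2\sqrt{1+\|\theta\|^2}$ qualifies.

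We use the normalized quantities
$$
F_t(\theta,\psi)=\frac wM\,\bar m(\theta;\psi,t),\qquad \ell_t(\theta)=\frac{w^2}{9M^2}\|\nabla u_{w,t}(\theta)\|^2 .
$$
By (1), $\ell_t(\theta)\le1$ whenever $\|F_t(\theta,\psi)\|\le1$ for some $\psi\in S_b$. This covers every output of the solver.

**Trackers.** A tracker occasionally takes an exponentiated gradient step in a random direction. With a probability that does not depend on $d$, it follows a given target $\phi$ at most of the points where it is tested.

> **Algorithm 1: Tracker$(\kappa,A)$**
>
> **Input:** an integer $\kappa\ge1$ and a number $A\ge2K$, where $K=K(\kappa)=\lceil32\,\mathsf D(\kappa)\rceil$. Let $\gamma=\kappa^{-1/2}$.
>
> 1. Draw $\nu$ uniformly from the nonnegative vectors in $\mathbb Z^b$ with sum $\kappa$. Set $\psi_{1,i}=(\nu_i+1)/(\kappa+b)$.
> 2. At the end of round $t$, receive a rate $a_t\in[0,1]$ and two test points, possibly equal.
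> 3. With probability $1-a_tK/A$, set $\psi_{t+1}=\psi_t$. Otherwise choose a test point $z$ uniformly, draw $Z\sim\mathcal N(0,I_d)$, and define $\psi_{t+1}\in S_b$ by
> $$\psi_{t+1,i}\propto\psi_{t,i}\exp\Big(\frac{\gamma}{8M}\langle\nabla r_{t-i}(z),Z\rangle\Big).$$

**Pooling.** The first learner runs multiplicative weights over independent trackers.

> **Algorithm 2: Pooled FGD**
>
> **Input:** $\epsilon\in(0,1]$. Let $K=K(4k)$, $H=K\log(5600/\epsilon)$, $N=\lceil e^H\log(2T)\rceil$ and $A_s=2^{s+4}K/\epsilon$.
>
> For each $0\le s\le\lceil\log_2T\rceil$ and $i\in[N]$, start an independent Tracker$(4k,A_s)$ with weight $2^{-s-1}/(i(i+1))$. At round $t$:
>
> 1. Each tracker proposes $z=\mathrm{Solve}_t(\psi_t)$. Deploy one proposal, sampled in proportion to the weights.
> 2. Multiply each tracker's weight by $1-\frac\epsilon4\ell_t(z)$, where $z$ is its proposal.
> 3. Update each tracker with rate $\ell_t(z)$ and both test points equal to $z$.

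**Chaining.** To obtain constant one without an extra logarithm, we arrange trackers in a tree. Each node checks its parent's proposal and overrides it only if the check fails. Let $J=\lfloor\log_9\sqrt{T/D}\rfloor$ and $\alpha_0=\alpha/2$. For $j\ge1$, let
$$
\kappa_j=64j^4k,\qquad\gamma_j=\kappa_j^{-1/2},\qquad\alpha_j=\alpha_{j-1}+2\gamma_j,\qquad\beta_j=3^j\sqrt{D/T},
$$
$$
H_j=K(\kappa_j)\log(700\cdot9^j),\qquad N_j=\lceil2e^{H_j}\log T\rceil .
$$
If $T<C_0D$, with $C_0$ fixed in Appendix B.3, we simply deploy any output of the solver. Otherwise we run the following algorithm.

> **Algorithm 3: Chained FGD**
>
> Build a tree with levels $0,\dots,J$, in which each node at level $j-1$ has $N_j$ children. The $i$-th child has weight $1/(i(i+1))$ and runs an independent Tracker$(\kappa_j,T)$. At round $t$:
>
> 1. The root proposes $\mathrm{Solve}_t((1/b,\dots,1/b))$. A level-$j$ child $c$ of a node $v$ proposes $\theta_t^c=\theta_t^v$ if $\|F_t(\theta_t^v,\psi_t^c)\|\le\alpha_{j-1}+\gamma_j$. Otherwise it *overrides*, proposing $\theta_t^c=\mathrm{Solve}_t(\psi_t^c)$.
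> 2. Walk from the root to a leaf, sampling children in proportion to their weights. Deploy the leaf's proposal.
> 3. Let $\hat\ell_t^c$ be the expected value of $\ell_t$ at the leaf proposal when the walk starts from $c$. For each level-$j$ child $c$ of $v$, put $x=\hat\ell_t^c-\ell_t(\theta_t^v)$ and multiply the weight of $c$ by $1-\beta_jx-\beta_j^2x^2$.
> 4. Update the tracker of $c$ with rate $1$ and test points $\theta_t^v$ and $\mathrm{Solve}_t(\psi_t^c)$.

## 4 Theory

We define the oracle's regret, show that our algorithms match it, and then prove that the excess is optimal. All proofs are in the appendix.

### 4.1 Regret of the Oracle

Depending on where it starts, MGD can return any point with $\|\bar m\|<\delta$. Its local regret in the worst case over starting points is therefore
$$
L_\delta(\phi)=\frac1T\sum_{t=1}^T\sup\Big\{\|\nabla u_{w,t}(\theta)\|^2:\ \|\bar m(\theta;\phi,t)\|<\delta\Big\}.
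$$
Our benchmark is $L_\delta^*=\inf_{\phi\in S_b}L_\delta(\phi)$.

**Proposition 1.** *Every admissible sequence satisfies*
$$
L_\delta^*\le\big(\delta+\sqrt{Q^*}/w\big)^2\le2\delta^2+2Q^*/w^2 .
$$
*For $w=d=1$ there is an admissible sequence of convex, $M$-smooth losses with $\liminf_{T\to\infty}Q^*\ge M^2/16$ and $L_\delta^*\le4\delta^2+2M^2/T$ for all $\delta$ and $T$.*

In the example, the minimizer alternates between two points while the scale of the loss fluctuates unpredictably. The fluctuation keeps the right side of (2) at order $M^2$, but barely affects the oracle.

### 4.2 Regret Bounds of Chained and Pooled FGD

**Theorem 1.** *Let $b\ge2$, $w\ge1$ and $0<\delta\le M/w$. The following hold for every admissible sequence, in every dimension.*

*(a) Chained FGD makes $\exp(O(D\log^6(2T)))$ solver calls per round and satisfies*
$$
\mathbb E\,\mathfrak R_w(T)\le L_\delta^*+C\,\frac{M^2}{w^2}\min\Big\{1,\sqrt{\frac DT}\Big\}.
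$$

*(b) For $\epsilon\in(0,1]$, Pooled FGD makes $(2/\epsilon)^{O(D)}\log^2(2T)$ solver calls per round and satisfies*
$$
\mathbb E\,\mathfrak R_w(T)\le(1+\epsilon)L_\delta^*+C\,\frac{M^2}{w^2}\cdot\frac{D\log(2/\epsilon)}{\epsilon T}.
$$

The usual tolerance in local regret analyses is $\delta=\Theta(M/w)$, for which $D=\Theta(\log b)$. Part (a) then has the same additive rate as (2), against the smaller benchmark. For fixed $\epsilon$, part (b) has rate $\log b/T$ and needs $\mathrm{poly}(b)\log^2(2T)$ solver calls per round.

Part (b) also implies (2) in expectation, without the term $2\delta^2$.

**Corollary 1.** *If $T\ge\log b$, then Pooled FGD with $\epsilon=1/2$ and $\delta=\frac Mw(\log b/T)^{1/4}$ satisfies*
$$
\mathbb E\,\mathfrak R_w(T)\le\frac2{w^2}\Big(Q^*+O\big(M^2\sqrt{\log b/T}\big)\Big).
$$

### 4.3 The Remaining Headroom

It remains to ask whether the excess can be reduced, and whether a better analysis of FGD would give the same guarantee. Both answers are negative.

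**Theorem 2.** *Let $b\ge2$, $w\ge1$, $T\ge2b$, $0<\delta\le10^{-3}M/w$ and $d=2T$. For each algorithm described below, there is an admissible sequence of infinitely differentiable losses on which the stated bound holds.*

*(a) For any randomized algorithm,*
$$
\mathbb E\,\mathfrak R_w(T)\ge L_\delta^*+c\,\frac{M^2}{w^2}\min\Big\{1,\sqrt{\frac DT}\Big\}.
$$

*(b) For any deterministic algorithm, $\mathfrak R_w(T)\ge L_\delta^*+cM^2/w^2$.*

*(c) Suppose a randomized algorithm accesses past losses only through at most $n_{\rm ev}$ pointwise evaluations of their values or derivatives, where $2T(n_{\rm ev}+T)\le e^{cD}$. Then $\mathbb E\,\mathfrak R_w(T)\ge L_\delta^*+cM^2/w^2$.*

In this parameter range, the minimax excess over the oracle is therefore
$$
\Theta\Big(\frac{M^2}{w^2}\min\big\{1,\sqrt{D/T}\big\}\Big).
$$
Part (b) applies to FGD with any deterministic solver and any deterministic rule for learning $\phi$. Part (c) rules out polynomial cost in general. For example, when $k=b$ and $T=b^2$, the normalized minimax excess is of order $b^{-1/2}$, yet getting below a fixed constant takes $e^{\Omega(b)}$ evaluations.

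## 5 Related Work

**Local Regret.** Hazan et al. (2017) introduced local regret and established its worst-case order $1/w^2$. Later work treats forecasting (Aydore et al., 2019), stochastic composite losses (Hallak et al., 2021), and unsmoothed stationarity under a variation budget (Hallak, 2026). The closest result to ours is (2). We know of no earlier bound against $L_\delta^*$.

**Online Regression.** Learning the forecast is a square-loss regression problem on the simplex (Kivinen and Warmuth, 1997). Logarithmic regret is available for fixed $b$ (Hazan et al., 2007), and Gerchinovitz and Yu (2014) describe the transition between small and large $b$ for scalar outcomes. Such methods sharpen the additive term in (2) while keeping the benchmark $Q^*$. They are deterministic, so Theorem 2(b) applies to them.

**Decision-Focused and Robust Benchmarks.** Judging a forecast by its worst induced decision is an idea from predict-then-optimize (Elmachtoub and Grigas, 2022). Capitaine et al. (2025) study decision-focused learning online with linear decision problems. For classification, Montasser et al. (2025) compete with predictors charged for their worst loss over a fixed metric neighborhood. Our neighborhoods are approximate stationary sets of non-convex functions, and they change every round.

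**Experts and Chaining.** Our proofs use several earlier ideas.

- Bounding the number of multiplicative corrections by relative entropy is standard; see Hardt and Rothblum (2010).
- Experts that guess their correction times, and the block argument for lower bounds, appear in Ben-David et al. (2009).
- Alon et al. (2021) removed the resulting logarithm in binary classification by chaining fractional covers. Ashkezari and Ben-David (2026) obtain the multiclass analogue through one-sided fractional covers and a dual game.
- Algorithmic chaining appears in Gaillard and Gerchinovitz (2015) and Cesa-Bianchi et al. (2017).
- Our weight updates are variants of Prod (Cesa-Bianchi et al., 2007). Cancelling second-order terms between layers follows the approach of Chen et al. (2021).

We add the dimension-free random correction for vector forecasts, the override rule that makes chaining apply to stationary points, and the hard instances for local regret.

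## 6 Conclusion

We showed that a learner can match the local regret of the best fixed gradient generator, and we determined the optimal excess. Our upper bounds hold in expectation for sequences fixed in advance, and they use a solver with half the oracle's tolerance. The hard instances have high dimension and large curvature. It remains open whether low dimension or bounded curvature allows faster rates or cheaper algorithms.

# Appendix

**Extra Notation.** We write $\mathrm{KL}$ for relative entropy. The function $\mathsf D$ is increasing and concave with $\mathsf D(0+)=0$, so $\mathsf D(\lambda x)\le\lambda\mathsf D(x)$ for $\lambda\ge1$. For integers $x\ge1$ we have $\mathsf D(x)>1$ and $\binom{x+b}{b}\le e^{\mathsf D(x)}$. We also use $\log(1-y)\ge-y-y^2$ for $y\le1/2$.

## A Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* If $\|\bar m(\theta;\phi,t)\|<\delta$, then (1) gives
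$$
\|\nabla u_{w,t}(\theta)\|\le\delta+\frac1w\sup_{\theta'}\|\nabla r_t(\theta')-m(\theta';\phi,t)\|.
$$
Minkowski's inequality over $t$ proves the first claim.

For the example, take $r_t(\theta)=c_t\sqrt{1+(\theta-(-1)^t)^2}$, with $c_t$ independent and uniform on $\{M/2,M\}$. For $t\ge3$ we have $|r_t'|\le2|r_{t-2}'|$ everywhere. Putting all the weight on lag two therefore gives $L_\delta^*\le4\delta^2+2M^2/T$.

On the other hand, letting $\theta\to\infty$ gives
$$
Q(\phi)\ge\frac1T\sum_{t=b+1}^T\Big(c_t-\sum_i\phi_ic_{t-i}\Big)^2.
$$
Apply the strong law to the finitely many coefficients of this quadratic in $\phi$. Almost surely, it converges uniformly on $S_b$ to $\frac{M^2}{16}(1+\|\phi\|^2)$. ∎

*Proof of Corollary 1.* Proposition 1 and $(x+y)^2\le4x^2+\frac43y^2$ give $\frac32L_\delta^*\le6\delta^2+2Q^*/w^2$. Here $\delta^2=\frac{M^2}{w^2}\sqrt{\log b/T}$. Also $k\le2\sqrt{T/\log b}$, so $D\le8\sqrt{T\log b}$. Substitute these bounds into Theorem 1(b). ∎

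## B Proof of Theorem 1

Fix the losses and a target $\phi\in S_b$. Put
$$
\lambda_t=\sup\{\ell_t(\theta):\|F_t(\theta,\phi)\|<\alpha\}\in[0,1],\qquad
\Lambda=\sum_t\lambda_t=\frac{w^2T}{9M^2}L_\delta(\phi).
$$
We bound $\mathbb E\sum_t\ell_t(\theta_t)$ in terms of $\Lambda$. The theorem follows by multiplying by $9M^2/(w^2T)$ and taking the infimum over $\phi$.

### B.1 A Single Tracker

**Lemma 1.** *Suppose $\|F_t(z,\phi)-F_t(z,\psi_t)\|>\gamma$. With probability at least $1/20$ over $Z$, an update at $z$ decreases $\mathrm{KL}(\phi\|\psi_t)$ by at least $\gamma^2/32$.*

*Proof.* Write $\psi=\psi_t$, $\eta=\gamma/8$ and $g_i=\nabla r_{t-i}(z)/M$. The vector $v=\sum_i(\phi_i-\psi_i)g_i$ equals $F_t(z,\phi)-F_t(z,\psi)$, so $\|v\|>\gamma$. The decrease in relative entropy is $\eta\langle v,Z\rangle-Y$, where
$$
Y=\log\sum_i\psi_ie^{\eta\langle g_i,Z\rangle}-\eta\sum_i\psi_i\langle g_i,Z\rangle .
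$$
Jensen's inequality gives $Y\ge0$ and
$$
\mathbb EY\le\log\sum_i\psi_ie^{\eta^2\|g_i\|^2/2}\le\eta^2/2 .
$$
Hence $\Pr(Y>2\eta^2)\le1/4$. Moreover, $\Pr(\langle v,Z\rangle\ge\|v\|/2)>0.3$. With probability at least $1/20$, the decrease is thus at least $\eta\gamma/2-2\eta^2=\gamma^2/32$. ∎

Call round $t$ *bad* for a tracker if one of its test points satisfies the hypothesis of Lemma 1. Let $B=\sum_{t\text{ bad}}a_t$.

**Lemma 2.** *Suppose the rate and test points at each round $t$ are measurable functions of $\psi_t$. Let $2K\le n\le A$, and suppose $\sum_ta_t\le A$ on every run with $B\le n$. Then*
$$
\Pr(B\le n)\ge\Big(\frac n{700A}\Big)^K .
$$

*Proof.* Let $P$ be the law of the tracker's random choices. Put $p=K/A\le1/2$ and $q=2K/n\le1$. Define a second law $P'$ as follows.

- Start from a fixed $\nu$ with sum $\kappa$ and $\nu_i\ge\lfloor\kappa\phi_i\rfloor$ for all $i$.
- Make no update in rounds that are not bad.
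- In a bad round, update with probability $qa_t$. Draw the test point and $Z$ from their original law, conditioned on the relative entropy decreasing by at least $\gamma^2/32$.

By Lemma 1, the conditioning event has probability at least $1/40$.

Under $P'$ we have $\psi_{1,i}\ge\kappa\phi_i/(\kappa+b)$, so
$$
\mathrm{KL}(\phi\|\psi_1)\le\log(1+b/\kappa)\le\gamma^2\mathsf D(\kappa).
$$
Relative entropy is nonnegative, so at most $K$ updates occur. Their expected number is $q\,\mathbb E_{P'}B$. Therefore $\mathbb E_{P'}B\le n/2$, and Markov's inequality gives $P'(B\le n)\ge1/2$.

We now bound $dP'/dP$. Initialization contributes a factor of at most $e^{\mathsf D(\kappa)}$. Each update contributes at most $40q/p=80A/n$. Each round without an update contributes at most $(1-pa_t)^{-1}\le e^{2pa_t}$. On $\{B\le n\}$, these last factors multiply to at most $e^{2K}$. Hence
$$
\frac12\le e^{\mathsf D(\kappa)}\Big(\frac{80e^2A}n\Big)^KP(B\le n).
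$$
Finally, $2e^{\mathsf D(\kappa)}\le e^{K/16}$ and $80e^{2+1/16}<700$. ∎

We will apply Lemma 2 to independent copies of a tracker. Consider $N$ independent, identically distributed trials, each succeeding with probability at least $e^{-H}$. Let $I$ be the index of the first success in an infinite extension of these trials. Then $\mathbb EI\le e^H$, and Jensen's inequality gives
$$
\Pr(I>N)\le\exp(-Ne^{-H}),\qquad\mathbb E\log\big(I(I+1)\big)\le2H+1.\tag{3}
$$

### B.2 Proof of Part (b)

In a round that is not bad, a tracker's proposal $z$ satisfies $\|F_t(z,\phi)\|<\alpha/2+\gamma\le\alpha$. Hence $a_t=\ell_t(z)\le\lambda_t$ in that round, and the tracker's total loss satisfies
$$
\sum_ta_t\le\Lambda+B .
$$

Let $s$ be the smallest index with $A_s\ge2\Lambda$. It is in the allowed range because $\Lambda\le T$. Put $n=\epsilon A_s/8=2^{s+1}K$. If $s=0$ then $n=2K$, and otherwise $A_s<4\Lambda$. In both cases
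$$
2K\le n\le2K+\epsilon\Lambda/2,\qquad\Lambda+n\le A_s .
$$
By Lemma 2, each tracker with index $s$ has $B\le n$ with probability at least $e^{-H}$. Let $I$ be the first that does. By (3), none does with probability at most $1/(2T)$. That event contributes at most $1/2$ to the expected total loss.

Let $\beta=\epsilon/4$, and let $\hat\ell_t$ be the weighted mean loss of the proposals. The total weight starts at no more than one and is multiplied by $1-\beta\hat\ell_t$ in round $t$. Comparing its final value with the weight of tracker $(s,I)$ gives
$$
\sum_t\hat\ell_t\le(1+\beta)(\Lambda+n)+\frac{\log2^{s+1}+\log(I(I+1))}\beta .
$$
Now $\log2^{s+1}\le\log n\le\beta n/4+\log(4/\beta)$, and
$$
(1+\beta)(\Lambda+n)+\frac n4\le(1+\beta)\Lambda+\frac32n\le(1+\epsilon)\Lambda+3K .
$$
Taking expectations and using (3),
$$
\mathbb E\sum_t\ell_t(\theta_t)\le(1+\epsilon)\Lambda+3K+\frac{\log(4/\beta)+2H+1}\beta+\frac12 .
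$$
Since $K=O(D)$ and $H=O(D\log(2/\epsilon))$, this is the claimed bound. Each round uses one solver call per tracker, which gives the stated cost. ∎

### B.3 Proof of Part (a)

If $T<C_0D$, the claim follows from $\ell_t(\theta_t)\le1$. Choose $C_0$ so that $T\ge C_0D$ implies
$$
J\ge1,\qquad(D/T)^{1/4}\le1/4,\qquad4224J^4\le\sqrt{T/D}.
$$
Put $n_j=T/9^j$, so that $\sqrt{DT}\le n_J<9\sqrt{DT}$. For $j\in[J]$ we then have
$$
\beta_j\le\frac14,\qquad2K(\kappa_j)\le4224j^4D\le n_j,\qquad
\alpha_j\le\frac\alpha2+\frac\alpha4\sum_{i\ge1}i^{-2}<\alpha .
$$

**Step 1: a path that follows $\phi$.** Call a level-$j$ node $v$ *faithful* if $\|F_t(\theta_t^v,\phi)\|\le\alpha_j$ in all but at most $n_j$ rounds. The root is faithful because $n_0=T$.

Let $v$ be faithful at level $j-1$, and let $c$ be a child with at most $n_j$ bad rounds. Consider a round that is not bad for $c$.

- If $c$ keeps its parent's proposal, then $\|F_t(\theta_t^c,\phi)\|\le\alpha_{j-1}+2\gamma_j=\alpha_j$.
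- If $c$ overrides, then $\|F_t(\theta_t^c,\phi)\|\le\alpha/2+\gamma_j\le\alpha_j$. In this case we also have $\|F_t(\theta_t^v,\phi)\|>\alpha_{j-1}$.

Thus $c$ is faithful, and it overrides in at most $n_{j-1}+n_j\le2n_{j-1}$ rounds.

The trackers do not depend on the weights or on the sampled walks. Conditional on all trackers at levels below $j$, the children of $v$ are therefore independent and identically distributed. By Lemma 2 with $A=T$, each has at most $n_j$ bad rounds with probability at least $e^{-H_j}$.

Starting at the root $v_0$, let $v_j$ be the first such child of $v_{j-1}$, and let $I_j$ be its index. Let $\mathcal G$ be the event that this path reaches level $J$. By (3),
$$
\Pr(\mathcal G^c)\le J/T^2,\qquad\mathbb E\big[\mathbf 1_{\mathcal G}\log(I_j(I_j+1))\big]\le2H_j+1.\tag{4}
$$

**Step 2: regret along the path.** Work on $\mathcal G$, and define
$$
X_t^j=\hat\ell_t^{v_j}-\ell_t(\theta_t^{v_j}),\qquad
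\Phi_j=\sum_t\Big(\hat\ell_t^{v_j}+\beta_{j+1}(X_t^j)^2\Big).
$$
Fix $j\in[J]$. In round $t$, the weighted mean of the quantities $x$ in Algorithm 3 over the children of $v_{j-1}$ is $X_t^{j-1}$. By Jensen's inequality and $\log(1-y)\le-y$, the logarithm of their final total weight is at most
$$
-\sum_t\Big(\beta_jX_t^{j-1}+\beta_j^2(X_t^{j-1})^2\Big).
$$

Put $x_t=\hat\ell_t^{v_j}-\ell_t(\theta_t^{v_{j-1}})\in[-1,1]$. For $|y|\le1/4$ we have $\log(1-y-y^2)\ge-y-3y^2$. The logarithm of the final weight of $v_j$ is therefore at least
$$
-\log(I_j(I_j+1))-\sum_t\big(\beta_jx_t+3\beta_j^2x_t^2\big).
$$
Compare the two bounds, divide by $\beta_j$, and add $\sum_t\ell_t(\theta_t^{v_{j-1}})$ to both sides. This gives
$$
\Phi_{j-1}\le\sum_t\hat\ell_t^{v_j}+3\beta_j\sum_tx_t^2+\frac{\log(I_j(I_j+1))}{\beta_j}.
$$
Whenever $v_j$ does not override, $x_t=X_t^j$. Hence $\sum_tx_t^2\le\sum_t(X_t^j)^2+2n_{j-1}$. Since $3\beta_j=\beta_{j+1}$,
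$$
\Phi_{j-1}\le\Phi_j+6\beta_jn_{j-1}+\frac{\log(I_j(I_j+1))}{\beta_j}.\tag{5}
$$

**Step 3: summing the levels.** The leaf is faithful and $X_t^J=0$, so $\Phi_J\le\Lambda+n_J$. At the root, $\sum_t\hat\ell_t^{v_0}\le\Phi_0$. Also $\sum_j6\beta_jn_{j-1}\le27\sqrt{DT}$. Outside $\mathcal G$, the total loss is at most $T$. Summing (5) and using (4),
$$
\mathbb E\sum_t\ell_t(\theta_t)\le\Lambda+36\sqrt{DT}+\sqrt{\frac TD}\sum_{j=1}^J\frac{2H_j+1}{3^j}+\frac JT .
$$
Because $H_j=O(j^5D)$, the right side is $\Lambda+O(\sqrt{DT})$.

Each node makes one solver call per round. The number of nodes is at most $(J+1)\prod_jN_j=\exp(O(D\log^6(2T)))$. ∎

## C Proof of Theorem 2

The construction gives the stationary sets of many generators separately prescribed losses. A small oscillation with a random phase prevents the learner from doing better elsewhere. Rescaling the losses and $\delta$ together, we may assume $M=44$. Then $w\delta=44\alpha\le1$.

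### C.1 Separated Generators

**Lemma 3.** *There are $N\ge\max\{2,e^{cD}\}$ points $\phi^1,\dots,\phi^N\in S_b$ with norms at most $0.8$ and pairwise distances at least $5w\delta$.*

*Proof.* Let $k'=\lfloor10^{-6}\alpha^{-2}\rfloor\ge1$ and $n=\min\{k',\lfloor b/2\rfloor\}$. Take $n$ disjoint blocks of coordinates, each carrying mass $1/n$. In each block allow $q\ge2$ ways of placing this mass.

- If $n=k'$, use blocks of size $q=\lfloor b/n\rfloor$ and put the mass on one coordinate.
- If $n<k'$, use blocks of size two. Allow $q=1+\lfloor\sqrt{k'/n}\rfloor$ equally spaced splits of the mass, including the two extremes.

In both cases, distinct choices in a block have squared distance at least $2/(nk')$.

A Hamming ball of radius $n/4$ in $[q]^n$ has at most $e^{0.563n}(q-1)^{n/4}\le q^{7n/8}$ elements. Greedy selection therefore gives $N\ge q^{n/8}>1$ words at pairwise Hamming distance at least $n/4$. The corresponding points of $S_b$ are at distance at least $(2k')^{-1/2}$.

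Average each point with the uniform vector. The distances remain at least $(8k')^{-1/2}\ge220\alpha=5w\delta$. The squared norms become at most $\frac14+\frac3{4b}<0.64$.

It remains to bound $N$. In the first case $\mathsf D(k')\le n(1+2\log q)$, and in the second $\mathsf D(k')\le3n(1+3\log q)$. Since $k\le Ck'$, we get $D\le C\,\mathsf D(k')=O(\log N)$. ∎

### C.2 The Losses

Fix $0<\tau\le w\delta/4$. We use three infinitely differentiable functions on $\mathbb R$.

- The function $s$ is $1$-periodic, takes values in $[0,1]$, and has $|s'|\le1$. It satisfies $|s'|=1$ on a fraction at least $1-\tau$ of each period. A triangle wave with rounded corners has these properties.
- The cutoff $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,1]$, and vanishes on $[4,\infty)$.
- The function $\omega(a)=(a+\sqrt{a^2+\tau^2})/2$ satisfies $\max\{a,0\}<\omega(a)\le\max\{a,0\}+\tau$.

The construction takes phases $U_t\in[0,1]$ and scores $\xi_{t,j}\in[-1,1]$, with $\xi_{t,j}=0$ for $t\le b$. Write $\theta=(x,y)\in\mathbb R^T\times\mathbb R^T$ and define, recursively in $t$,
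$$
\begin{aligned}
f_t&=\sqrt{1+\|x\|^2}+x_t,\\
V_t&=\nabla f_t+\sum_{i=1}^{w-1}\nabla r_{t-i},\\
h_t&=1600+\sum_{j=1}^N\xi_{t,j}\,\chi\big(\|\bar m(\cdot;\phi^j,t)\|^2/\delta^2\big),\\
\rho_t&=\sqrt{\omega(h_t-\|V_t\|^2)},\\
r_t&=f_t+\sigma_t\,\rho_t\,s(y_t/\sigma_t+U_t).
\end{aligned}
$$
By induction, $r_t$ is nonnegative and depends only on $x,y_1,\dots,y_t$. Its derivatives of each positive order are bounded uniformly in $\theta$, $\xi$ and $U$. Indeed, if this holds before round $t$, then $\rho_t$ and all its derivatives have such bounds. We may then choose $\sigma_t>0$, independently of $\xi$ and $U$, so that $\sigma_t\|\nabla\rho_t\|\le\tau$ everywhere.

Let $e_t$ be the unit vector along $y_t$, and let $s_t'=s'(y_t/\sigma_t+U_t)$. Then
$$
\nabla r_t=\nabla f_t+\rho_ts_t'e_t+E_t,\qquad
w\nabla u_{w,t}=V_t+\rho_ts_t'e_t+E_t,\tag{6}
$$
where $\|E_t\|\le\tau$ and $V_t\perp e_t$.

**Lemma 4.** *The sequence is admissible and has the following properties.*

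1. *For $t>b$, the closed sets $\mathcal K_{t,j}=\{\theta:\|\bar m(\theta;\phi^j,t)\|\le2\delta\}$, $j\in[N]$, are disjoint.*
2. *For every $j$, $\;w^2TL_\delta(\phi^j)\le1600T+\sum_t\xi_{t,j}+84\tau T$.*
3. *At every point with $|s_t'|=1$, $\;w^2\|\nabla u_{w,t}\|^2\ge h_t-82\tau$.*

*Proof.* Let $t>b$ and $j\ne j'$. The two generators satisfy
$$
w\bar m(\cdot;\phi^j,t)-w\bar m(\cdot;\phi^{j'},t)=\sum_i(\phi_i^j-\phi_i^{j'})\nabla r_{t-i}.
$$
The gradient of $\sqrt{1+\|x\|^2}$ cancels in this sum. By (6), the $x$-component has norm at least $\|\phi^j-\phi^{j'}\|-2\tau>4w\delta$. This proves property 1.

It follows that $1599\le h_t\le1601$ and $\rho_t\le41$ for every $t$. Thus $\|\nabla r_t\|\le2+41+1=M$, and the sequence is admissible.

The vectors $e_{t-i}$ are orthonormal, so
$$
\|m(\theta;\phi^j,t)\|\le2+41\|\phi^j\|+\tau\le35.8 .
$$
Suppose $\|\bar m(\theta;\phi^j,t)\|<\delta$. Then $h_t=1600+\xi_{t,j}$ at $\theta$, and $V_t=w\bar m-m+\nabla f_t$ has norm at most $38.8<\sqrt{h_t}$. Hence $\|V_t\|^2+\rho_t^2\le h_t+\tau$. By (6),
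$$
w^2\|\nabla u_{w,t}\|^2\le\big(\sqrt{h_t+\tau}+\tau\big)^2\le h_t+84\tau .
$$
Summing over $t$ proves property 2.

At every point, $\|V_t\|^2+\rho_t^2\ge h_t$. If $|s_t'|=1$, then (6) gives $w\|\nabla u_{w,t}\|\ge\sqrt{h_t}-\tau$, which proves property 3. ∎

### C.3 Choosing the Scores

In parts (a) and (c), draw the phases independently and uniformly, independently of the scores. Then $U_t$ is independent of $(\theta_t,h_t(\theta_t))$, and property 3 yields
$$
w^2T\,\mathbb E\,\mathfrak R_w(T)\ge\mathbb E\sum_th_t(\theta_t)-1700\tau T.\tag{7}
$$
In each part we take $\tau$ small enough to absorb the $O(\tau T)$ terms. A bound that holds on average over random sequences then holds for at least one fixed sequence.

**Part (a).** Let $\mu=\min\{\lfloor\log_2N\rfloor,T-b\}$, so that $\mu\ge c\min\{D,T\}$. Divide rounds $b+1,\dots,T$ into $\mu$ blocks, each of length at least $T/(4\mu)$. Label $2^\mu$ of the generators by the sign vectors $j\in\{\pm1\}^\mu$. For $t$ in block $l$, set $\xi_{t,j}=j_l\zeta_t$, where the $\zeta_t$ are independent uniform signs. All other scores are zero.

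The sign $\zeta_t$ is independent of $\theta_t$ and of the earlier losses, so $\mathbb Eh_t(\theta_t)=1600$. By Khintchine's inequality, a sum of $n$ independent uniform signs has expected absolute value at least $\sqrt{n/2}$. Therefore
$$
\mathbb E\min_j\sum_t\xi_{t,j}=-\sum_{l=1}^\mu\mathbb E\Big|\sum_{t\in\text{block }l}\zeta_t\Big|\le-\sqrt{\mu T/8}.
$$
Combining this with property 2 and (7),
$$
w^2T\,\mathbb E\big[\mathfrak R_w(T)-L_\delta^*\big]\ge\sqrt{\mu T/8}-O(\tau T).
$$

**Part (b).** Since the algorithm is deterministic, we can build the sequence in advance by simulating it. In each round choose $U_t$ so that $|s_t'|=1$ at $\theta_t$. For $t>b$, property 1 gives an index $j\in\{1,2\}$ with $\theta_t\notin\mathcal K_{t,j}$. Set $\xi_{t,j}=-1$ for that index, and set all other scores to zero.

Then $h_t(\theta_t)=1600$ in every round. One of the first two generators has total score at most $-(T-b)/2\le-T/4$. Properties 2 and 3 give
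$$
w^2T\big(\mathfrak R_w(T)-L_\delta^*\big)\ge T/4-O(\tau T).
$$

**Part (c).** Draw $j^*$ uniformly from $[N]$. Set $\xi_{t,j^*}=-1$ for $t>b$, and set all other scores to zero. Compare this sequence with the *reference* sequence that has the same phases and only zero scores. Let $O_j$ be the complement of $\bigcup_{t>b}\mathcal K_{t,j}$, computed for the reference sequence. This set is open.

The two sequences agree on $O_{j^*}$. To see this, suppose their losses agree there before round $t$. Then their gradients agree there as well, so $V_t$ is the same for both. For $t>b$, the cutoff for $j^*$ vanishes on $O_{j^*}$, and for $t\le b$ its score is zero. Hence $h_t=1600$ on $O_{j^*}$ for both sequences, and $r_t$ agrees too.

By property 1, a given point lies outside $O_j$ for at most $T$ indices $j$. The run on the reference sequence is independent of $j^*$ and queries or deploys at most $n_{\rm ev}+T$ points. All of them lie in $O_{j^*}$ with probability at least
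$$
1-\frac{T(n_{\rm ev}+T)}N\ge\frac12 .
$$
On that event the two runs coincide, and $h_t(\theta_t)=1600$ for every $t$. In all cases $\sum_th_t(\theta_t)\ge1600T-(T-b)$. Consequently
$$
\mathbb E\sum_th_t(\theta_t)\ge1600T-\frac{T-b}2 .
$$
Generator $j^*$ has total score $-(T-b)$. Property 2 and (7) now give
$$
w^2T\,\mathbb E\big[\mathfrak R_w(T)-L_\delta^*\big]\ge T/4-O(\tau T).\qquad∎
$$
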